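# The Optimal Speedup from Sampling with Approximate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to save backward passes is to inspect the approximate losses of $R$ samples and differentiate only one of them. Existing analyses give upper bounds for particular selection rules and leave open how much can be saved. We determine the dimension-free gradient complexity of this oracle for non-negative convex losses, without assuming smoothness or Lipschitz continuity. The answer is a formula in the *sharpness profile*, which describes how fast individual losses grow around the optimum. For every profile, pool size and accuracy, our upper and lower bounds agree up to an absolute constant factor in the distance to the optimum. One algorithm attains the formula without knowing the profile. Losses turn out to be as useful as exact gradient norms until the excess loss falls to the order of the minimum loss, and they can be polynomially less useful afterwards. For example, if the per-sample Lipschitz constants have only a $q$-th moment, $1<q<2$, then the optimal number of gradients for accuracy $\varepsilon$ scales as $\varepsilon^{-q/(q-1)}$ without selection. With a large pool, it scales as $\varepsilon^{-1-2/q}$ using losses and as $\varepsilon^{-2}$ using gradient norms. We also give guarantees for selection by rank alone and for early exiting in nearly linear networks.

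## 1. Introduction

Much of machine learning reduces to minimizing a population loss $F(w)=\mathbb E_{x\sim\mathcal D}[f(w,x)]$ over $w\in\mathbb R^d$. Stochastic gradient descent (SGD) draws a sample $x$ and takes the step
$$w_+=w-\eta\nabla f(w,x).\tag{1}$$
The gradient requires a backward pass, while a rough estimate of $f(w,x)$ may take only part of a forward pass. It is therefore tempting to estimate the losses of several samples and spend the gradient on the most promising one.

Das et al. (2024) formalized this as an oracle that shows the approximate losses of $R$ fresh samples and returns the gradient of one. They analyzed greedy SGD (GSGD), which always takes the largest value. For smooth convex losses, their bound for GSGD can reach a constant multiple of $F^*=\min F$ sooner than the usual bound for SGD, but it need not converge to $F^*$.

This comparison of two upper bounds leaves the main questions open. How much can the *best* use of the oracle save over the *best* method without selection? Is the slowdown near $F^*$ a defect of the greedy rule, or a limit on what losses reveal? Can losses replace the gradient norms that importance sampling calls for? We answer all three in the minimax sense. Our **contributions** are as follows.

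**(a)** In Section 5, we characterize the complexity of the oracle. Suppose an adversary may move the optimum separately for each sample, by a distance $\rho(x)\le D$, where $D$ bounds the distance from the initial point to the optimum. Let $S_\beta(n)$ be the largest resulting increase in expected loss, subject to $\mathbb E\rho^2\le D^2/n$ and $\rho^2\le\beta D^2/n$. Up to a constant factor in $D$, accuracy $\varepsilon$ is attainable with $K$ gradients **if and only if**
$$\max\{S_\beta(K),\,S_\infty(RK)\}\le\varepsilon,\qquad \beta=1+\frac{F^*+\delta}{\varepsilon},\tag{2}$$
where $\delta$ is the mean amount by which the losses are overestimated.

- Theorem 5.5 attains (2) with rejection sampling and clipping. Theorem 5.6 proves the matching lower bound against all randomized algorithms.
- If the oracle shows gradient norms, the answer is (2) with $\beta=1$ (Theorem 5.7). Without selection it is (2) with $\beta=\infty$. The **main message** is that *the value of loss information is governed by the ratio of avoidable loss to unavoidable loss*.
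- The ordering of the approximate losses suffices, up to logarithmic factors (Theorem 5.10).
- For Lipschitz losses, we obtain the exact order of the speedup at every accuracy (Corollary 5.11). With heavy tails, selection changes the *exponent* of the complexity even when $F^*>0$ (Corollary 5.12).

**(b)** We apply the same algorithm to smooth losses and to early exiting, the two settings that motivated Das et al.

- For smooth convex losses, it converges to $F^*$ with the largest smoothness constant $L$ replaced by $\bar L+L/R$, where $\bar L$ is the average constant (Theorem 5.13).
- For non-convex networks that are nearly linear over the training region, it reaches a constant multiple of a reference cross-entropy loss. With a large pool, the number of backward passes does not depend on how small that loss is (Theorem 6.2).

## 2. Related Work

**Importance sampling.** Sampling in proportion to gradient norms minimizes the variance of an unbiased stochastic gradient, and known per-sample constants can stand in for these norms (Zhao & Zhang, 2015; Needell et al., 2014). Mohri et al. (2026) give upper and lower bounds when samples have different costs. Katharopoulos & Fleuret (2017) sample by predicted loss, and later argue experimentally that loss is a poor substitute for the gradient norm (Katharopoulos & Fleuret, 2018). Theorems 5.5–5.7 determine the worst-case gap between the two signals.

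**Selection by loss.** The idea goes back to the perceptron (Novikoff, 1962). Modern versions use ranks (Loshchilov & Hutter, 2015; Schaul et al., 2016), random acceptance (Jiang et al., 2019) or the largest losses (Kawaguchi & Lu, 2020). We borrow random acceptance and the $1/\text{rank}$ distribution from this literature.

The closest analyses are those of Das et al. (2024) and Haimovich et al. (2024). The gain in the former is the infimum, over non-optimal $w$, of the ratio between the expected maximum of $R$ losses and their mean. This gain equals 1 for a linear classifier with cross-entropy loss whenever $w=0$ is not optimal, because all losses coincide there. The latter proves upper bounds for separable classification and for smooth convex losses, including an inverse-probability-weighted Polyak step. Its bounds generally have an error floor when the data cannot be fitted exactly.

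**Rates from growth at the optimum.** The deterministic normalized subgradient method has error at most the growth of the objective at distance $D/\sqrt K$ from the optimum (Shor, 1985; Grimmer, 2019). Our one-step analysis uses the same device of shifting the optimum along the current gradient. Grimmer notes that normalization biases stochastic gradients, and treats the stochastic case under at most quadratic growth. Mai & Johansson (2021) study clipping under faster growth. We are not aware of matching stochastic bounds for arbitrary per-sample growth, even when $R=1$. Per-sample growth is the $m$-sharpness of Foret et al. (2021) with $m=1$.

**Oracle lower bounds.** The heavy-tailed rate without selection is due to Nemirovski & Yudin (1983). Hiding random directions in high dimension, and using a radial term to neutralize distant queries, are standard techniques (Woodworth & Srebro, 2016; Diakonikolas & Guzmán, 2020). We add decoy samples that imitate the informative ones, and we allocate them across scales of sharpness without losing a logarithm.

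## 3. Notation

We write $\|\cdot\|$ for the Euclidean norm and $(z)_+=\max\{z,0\}$. For $b>0$, let $\operatorname{clip}_b(v)=v\min\{1,b/\|v\|\}$, with $\operatorname{clip}_b(0)=0$. The initial point is $w_0=0$, the ball of radius $D$ around it is $W$, and $\Pi$ is the projection onto $W$. The symbol $\nabla f$ denotes a fixed measurable choice of subgradient. We use $\asymp$ for equality up to constant factors. Throughout, $C=2000$; we have not optimized constants.

## 4. Problem Setting

We use the oracle of Das et al. (2024) as a black box, so samples are seen only through its replies.

**Definition 4.1 (Selection oracle).** Given $w\in\mathbb R^d$, the oracle draws a pool of $R\ge1$ i.i.d. samples and shows their approximate losses $\tilde f(w,x^{(1)}),\dots,\tilde f(w,x^{(R)})\ge0$. Any randomness in $\tilde f$ is independent across samples. The algorithm picks one sample and receives its exact loss and gradient at $w$.

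An algorithm makes $K\ge1$ adaptive, possibly randomized queries and outputs any point $\hat w$. It **succeeds** if $F(\hat w)-F^*\le\varepsilon$. The case $R=1$ is ordinary stochastic optimization.

### 4.1 Clipped Rejection SGD (CRSGD) Algorithm

The inputs are $K$, $D$, $\varepsilon$ and a number $\beta\ge1$. Set
$$\varepsilon_0=\frac{\varepsilon}{48},\qquad A=\beta\varepsilon,\qquad \mu=\frac{\varepsilon_0K}{D^2},\qquad \gamma=\frac1{2\mu R},\qquad r=\sqrt{\frac A\mu}=D\sqrt{\frac{48\beta}K}.\tag{3}$$
In iteration $k$, query $w_k$ and scan the pool in order. Accept a sample with probability
$$a=\min\Big\{1,\ \frac1R\Big(1+\frac{\tilde f}{A}\Big)\Big\},$$
and stop at the first acceptance. If there is none, set $w_{k+1}=w_k$. Otherwise, let $g$ be the gradient of the accepted sample and set
$$w_{k+1}=\Pi\Big(w_k-\operatorname{clip}_b\Big(\frac{\gamma g}{a}\Big)\Big),\qquad b=\begin{cases}\min\{r,2D\}&\text{if }a<1,\\ 2D&\text{if }a=1.\end{cases}\tag{4}$$
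The output is a uniformly random element of $w_0,\dots,w_{K-1}$.

A sample with a small loss can have a huge gradient, so weighting by $1/a$ does not control the variance. Clipping does, at the price of bias. The level $r$ is chosen so that the progress from a clipped step pays for this bias.

## 5. Optimal Sample Selection for Convex Objectives

We first describe the problem class.

**Assumption 5.1 (Convexity).** Each $f(\cdot,x):\mathbb R^d\to[0,\infty)$ is convex. The function $F$ has a minimizer $w^*\in W$, and $F^*\le\bar F$.

The *sharpness* of a sample at radius $\lambda$ is
$$s_x(\lambda)=\max_{\|v\|\le\lambda}f(w^*+v,x)-f(w^*,x).$$
It is convex and non-decreasing in $\lambda$, and $s_x(0)=0$. A **profile** is a measurable family $(\varphi_t)_{t\in[0,1]}$ of finite functions on $[0,\infty)$ with these three properties, such that $\mathbb E\varphi_t(\lambda)<\infty$ for all $\lambda$. Here the *type* $t$ is uniform on $[0,1]$.

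**Assumption 5.2 (Sharpness profile).** The sample $x$ can be coupled with a hidden type $t$ so that $s_x\le\varphi_t$.

Every convex problem with integrable sharpness satisfies this with its own profile. For $G_x$-Lipschitz losses, one can take $\varphi_t(\lambda)=G_t\lambda$, where $G_t$ has the law of $G_x$.

**Assumption 5.3 (Approximate losses).** For some $\kappa\ge1$ and $\delta,\alpha\ge0$, every $w$ satisfies
$$\mathbb E\tilde f(w,x)\le\kappa F(w)+\delta,\qquad \mathbb E\big(f(w,x)-\tilde f(w,x)\big)_+\le\alpha F(w).$$
We write $B=\kappa\bar F+\delta$.

Exact losses have $\kappa=1$ and $\delta=\alpha=0$. Only averages are constrained, so the errors may depend on the sample in any way.

**Definition 5.4 (Complexity measure).** For $\beta\in[1,\infty]$ and $n>0$, let
$$S_\beta(n,D)=\sup\Big\{\mathbb E\varphi_t(\rho(t)):\ \ \mathbb E\rho(t)^2\le\frac{D^2}n,\ \ 0\le\rho(t)\le D\min\Big\{1,\sqrt{\frac\beta n}\Big\}\Big\},$$
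where $\rho$ ranges over measurable functions. Define
$$\Phi_\beta(D)=\max\{S_\beta(K,D),\ S_\infty(RK,D)\}.$$

The next two theorems are our main result.

**Theorem 5.5 (Upper bound).** *Suppose Assumptions 5.1–5.3 hold with $\alpha\le\varepsilon/(48(\bar F+\varepsilon))$. Let $\beta=\kappa+B/\varepsilon$. If $\Phi_\beta(CD)\le\varepsilon$, then CRSGD succeeds with probability at least $3/4$.*

**Theorem 5.6 (Lower bound).** *Fix any profile and any $D,\bar F,\kappa,\delta,\varepsilon,K,R$. Let $\beta=1+B/\varepsilon$ and suppose $\Phi_\beta(D/C)>\varepsilon$. For all sufficiently large $d$, every algorithm fails with probability at least $3/4$ on some problem satisfying Assumptions 5.1–5.3 with $\alpha=0$. If $\kappa=1$ and $\delta=0$, the losses shown in this problem are exact.*

The proofs are in Appendices B and C. The two values of $\beta$ are equal when $\kappa=1$. For general $\kappa$, they are within a factor of 2 whenever $\varepsilon\le\bar F$. This factor is absorbed into $D$, since $S_{2\beta}(n,D)\le S_\beta(n,\sqrt2D)$.

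The ratio $B/\varepsilon$ has a simple origin. Suppose some samples carry an avoidable loss of $\varepsilon$ in total. A budget $B$ of unavoidable or misreported loss pays for $B/\varepsilon$ times as many decoys, which show the same losses and have zero gradient. Only about one selection in $\beta$ is then useful. Gradient norms expose such decoys.

**Theorem 5.7 (Gradient norms).** *Suppose the oracle shows $\|\nabla f(w,x)\|$ in place of $\tilde f(w,x)$. Under Assumptions 5.1 and 5.2, some algorithm succeeds with probability at least $3/4$ if $\Phi_1(CD)\le\varepsilon$. If $\Phi_1(D/C)>\varepsilon$ and $d$ is sufficiently large, every algorithm fails with probability at least $3/4$ on some such problem.*

The proof is in Appendix D.

**Remark 5.8 (What selection buys).** Let $N_\beta$ be the least integer $n\ge1$ with $S_\beta(n,D)\le\varepsilon$. Up to a constant factor in $D$, selection reduces the number of gradients from $N_\infty$ to $\max\{N_\beta,N_\infty/R\}$. When $\kappa=O(1)$ and $B=O(\varepsilon)$, approximate losses are as good as exact gradient norms. Overestimating the losses by $O(\bar F+\varepsilon)$ on average costs only a constant factor.

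**Remark 5.9 (The greedy rule is not optimal).** Let the loss be the constant $1$ or $(1-w)^2/2$, each with probability $1/2$. At $w=0$, GSGD sees a non-zero gradient only with probability $2^{-R}$. It therefore stays at excess loss $1/4$ for about $2^R$ iterations, while SGD reaches excess loss $1/8$ in $O(1)$ iterations.

### 5.1 Beyond Calibrated Approximate Losses

CRSGD uses the scale of $\tilde f$. Suppose now that we see only the *order* of values satisfying Assumption 5.3, with ties broken at random. Let $H=\sum_{j\le R}1/j$ and $J=\lceil\log_2(48\beta)\rceil$.

**Ranked CRSGD** picks the sample with the $j$-th largest value with probability $a=1/(jH)$. It then applies the update in (4), with $b=2D$ if $j\le J$ and $b=\min\{\sqrt{24H}\,r,\,2D\}$ otherwise.

**Theorem 5.10 (Ranks suffice).** *With the assumptions and the value of $\beta$ in Theorem 5.5, Ranked CRSGD succeeds with probability at least $3/4$ if*
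$$\max\Big\{S_\beta\Big(\frac KH,CD\Big),\ S_\infty\Big(\frac{RK}{HJ},CD\Big)\Big\}\le\varepsilon.$$

The proof is in Appendix E. The theorem allows an unknown strictly increasing distortion of the values, which may change with $w$.

In particular, it covers the Gaussian case of the noise model of Das et al., in which the oracle shows $fe^{\sigma\zeta}$ times an unknown scale, with independent $\zeta\sim\mathcal N(0,1)$. These values have the same order as $f\exp\big(\sigma\zeta+\sigma\sqrt{2\log(1/\alpha)}\big)$. By the Gaussian tail bound, the latter satisfy Assumption 5.3 with $\delta=0$ and $\kappa=\exp\big(\sigma^2/2+\sigma\sqrt{2\log(1/\alpha)}\big)$. For any fixed $\sigma$, this increases $\beta$ by a factor of $\varepsilon^{-o(1)}$.

### 5.2 Quantifying the Speedup

In the next two corollaries, $\kappa=1$, $\alpha=0$ and $\beta=1+B/\varepsilon$. We write $K^*$ for the least number of queries with which success probability $3/4$ can be guaranteed on the class, in every dimension.

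**Corollary 5.11 (Lipschitz losses).** *Consider $G_x$-Lipschitz losses with $\mathbb EG_x\le G_1$ and $\mathbb EG_x^2\le G_2^2$, where $G_1\le G_2$. For $\varepsilon<G_1D/C$,*
$$K^*\asymp\frac{D^2}{\varepsilon^2}\Big(\frac{G_2^2}R+\min\{G_2^2,\ \beta G_1^2\}\Big).$$
*Hence the optimal speedup over $R=1$ is of order*
$$\min\Big\{R,\ \max\Big\{1,\ \frac{G_2^2}{G_1^2}\cdot\frac{\varepsilon}{\varepsilon+B}\Big\}\Big\}.$$

There are three phases. The full gain of importance sampling is available while $\varepsilon\ge B$. The potential gain then shrinks in proportion to $\varepsilon$, and it is gone at $\varepsilon\asymp BG_1^2/G_2^2$. On this class, no algorithm can avoid the fading advantage that Das et al. found for GSGD.

With heavier tails, the advantage persists.

**Corollary 5.12 (Heavy tails).** *Consider $G_x$-Lipschitz losses with $\mathbb EG_x^q\le G^q$, where $1<q\le2$. Let $T=GD/\varepsilon>C$. Up to constants depending on $q$,*
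$$K^*\asymp\frac{T^{q/(q-1)}}R+\min\big\{T^{q/(q-1)},\ T^2\beta^{2/q-1}\big\}.$$
*With gradient norms, the same formula holds with $\beta=1$.*

For fixed $B>0$ and $\varepsilon\to0$, with a pool large enough to make the first term negligible, this gives the following orders.

| Selection signal | Optimal number of gradients | $q=4/3$ |
|---|---|---|
| None | $\varepsilon^{-q/(q-1)}$ | $\varepsilon^{-4}$ |
| Losses, exact or approximate | $\varepsilon^{-1-2/q}$ | $\varepsilon^{-5/2}$ |
| Gradient norms | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

Both corollaries are proved in Appendix F. The formula also shows when selection is useless. If every sample has the profile $G\lambda+L\lambda^2/2$, then Jensen's inequality gives $S_\infty(K,D)=S_1(K,D)$, so no pool size helps.

Global smoothness gives more information than a profile, because it bounds each gradient in terms of the current loss. CRSGD benefits from this without modification.

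**Theorem 5.13 (Smooth losses).** *Suppose Assumptions 5.1 and 5.3 hold with $\alpha=0$. Let $f(\cdot,x)$ be $L_x$-smooth, with $L_x\le L$ and $\mathbb EL_x\le\bar L$. CRSGD with $\beta=\kappa+B/\varepsilon$ succeeds with probability at least $3/4$ if*
$$K\ge\frac{1152\,D^2}{\varepsilon^2}\Big(\frac{(\bar F+\varepsilon)L}R+\beta\varepsilon\bar L\Big).$$

The proof is in Appendix G. For exact losses the bound is $O\big(D^2(\bar F+\varepsilon)(\bar L+L/R)/\varepsilon^2\big)$. This is the bound for SGD (Srebro et al., 2010) with $L$ replaced by $\bar L+L/R$. It has no error floor, and the constants $L_x$ are never observed.

## 6. Early Exiting in Nearly Linear Networks

Let $Z(w,x)$ be the logits of a differentiable network, with Jacobian $Z'(w,x)$ in $w$. Let $f(w,x)$ be their cross-entropy loss, which need not be convex in $w$. Following Das et al., we obtain $\tilde f$ from the prediction at an intermediate layer. We work in the nearly linear regime (Chizat et al., 2019).

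**Assumption 6.1 (Near-linearity).** There is a reference point $u\in W$ such that, for all $w\in W$, all $x$ and all $v$,
$$\|Z'(w,x)v\|_\infty\le G\|v\|,\qquad \|Z(u,x)-Z(w,x)-Z'(w,x)(u-w)\|_\infty\le\tau.$$

**Theorem 6.2.** *Suppose Assumption 6.1 holds, and Assumption 5.3 holds on $W$ with $\delta=0$ and $\alpha\le1/48$. Let $\varepsilon\ge66e^{2\tau}F(u)$. If*
$$K\ge192\,G^2D^2\Big(\kappa+\frac1{R\varepsilon}\Big),$$
*then CRSGD with $\beta=\kappa$ returns a point with $F(\hat w)\le\varepsilon$ with probability at least $3/4$.*

The proof is in Appendix H. For example, suppose the early logits are within $\sigma$ of the final logits in $\|\cdot\|_\infty$. Then $e^{2\sigma}$ times the early loss satisfies Assumption 5.3 with $\alpha=\delta=0$ and $\kappa=e^{4\sigma}$. Constant errors in both the linearization and the early exit are therefore enough for the bound to improve by a factor of order $\min\{R,1/\varepsilon\}$ over its value at $R=1$, for $\varepsilon\le 1$.

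## 7. Conclusion and Limitations

We determined how many gradients approximate losses can save in dimension-free convex optimization. The answer lies between no selection and selection by gradient norm, at a position set by the ratio of unavoidable to avoidable loss.

Our lower bound is a worst case over problems with a given profile. It uses non-smooth losses in high dimension, so extra structure can allow better rates. We do not prove that Theorems 5.13 and 6.2 are tight, or that the logarithms in Theorem 5.10 are necessary. The dependence on a large $\kappa$ remains open when $\varepsilon\gg\bar F$. Our guarantees hold at constant confidence and need bounds on $D$ and $B$. The non-convex result does not cover feature learning, and we have not run experiments.

# Appendix

## A. Preliminaries for the Proofs

**Fact A.1.** *For $c\ge1$, $S_\beta(n,cD)\ge c\,S_\beta(n,D)$.*

*Proof.* If $\rho$ is feasible for $D$, then $c\rho$ is feasible for $cD$. Convexity and $\varphi_t(0)=0$ give $\varphi_t(c\rho)\ge c\varphi_t(\rho)$. ∎

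**Fact A.2.** *Suppose $S_\beta(n,CD)\le\varepsilon$. If $b\le40D\min\{1,\sqrt{\beta/n}\}$ and $\nu\ge\varepsilon_0n/(40D)^2$, then*
$$\mathbb E\max_{0\le\lambda\le b}\big[\varphi_t(\lambda)-\nu\lambda^2\big]\le\varepsilon_0.$$

*Proof.* Put $D'=40D$. By Fact A.1, $S_\beta(n,D')\le\varepsilon/50\le\varepsilon_0$. Let $\rho(t)$ be the smallest maximizer, and let $z=n\,\mathbb E\rho^2/D'^2$. If $z=0$, there is nothing to prove.

Otherwise, split $[0,1]$ into $\lceil z\rceil$ intervals $I$, each with $\mathbb E[\rho^2\mathbf 1_I]\le D'^2/n$. Each $\rho\mathbf 1_I$ is feasible for $S_\beta(n,D')$, so $\mathbb E\varphi_t(\rho)\le(1+z)\varepsilon_0$. Subtracting $\nu\,\mathbb E\rho^2\ge z\varepsilon_0$ gives the claim. ∎

The maximum in Fact A.2 is always non-negative, since $\lambda=0$ is allowed.

**Fact A.3** (Mitzenmacher & Upfal, 2005, Theorem 4.4). *If $N$ is binomial and $z\ge6\,\mathbb EN$, then $\mathbb P(N\ge z)\le2^{-z}$.*

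From now on, $f$, $\tilde f$ and $g$ denote the loss, approximate loss and gradient of one sample at the current point $w$.

**Lemma A.4 (One step).** *Let $u,w\in W$. Suppose $f\ge0$, and let $h\ge0$ be a non-decreasing function with*
$$f+\langle g,v-w\rangle\le h(\|v-u\|)\quad\text{for all }v.\tag{5}$$
*Let $a\in(0,1]$, $0<b\le2D$ and $w_+=\Pi(w-\operatorname{clip}_b(\gamma g/a))$. Write the clipped step as $\theta\gamma g/a$, where $\theta\in(0,1]$ and $\theta=1$ if no clipping occurs. Let $\lambda$ be its length, and define*
$$Q=\theta\langle g,w-u\rangle-\frac{a\lambda^2}{2\gamma}.$$
*Then $\|w-u\|^2-\|w_+-u\|^2\ge(2\gamma/a)Q$. Moreover:*

*(i) $Q\ge f-h(\lambda)+aR\mu\lambda^2$ if $\theta=1$ or $b=2D$;*

*(ii) $Q\ge-h(\lambda)+aR\mu\lambda^2$ always.*

*Proof.* The first claim follows by expanding the square, since $\Pi$ is non-expansive.

Take $v=u+\lambda g/\|g\|$ in (5), or $v=u$ if $g=0$. This gives $\langle g,w-u\rangle\ge f-h(\lambda)+\lambda\|g\|$. Since $\theta\|g\|=a\lambda/\gamma$ and $1/(2\gamma)=R\mu$, we obtain
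$$Q\ge\theta\,(f-h(\lambda))+aR\mu\lambda^2.$$
This proves (ii), and it proves (i) when $\theta=1$. If $\theta<1$ and $b=2D$, then $\lambda=2D$. Taking $v=w$ in (5) gives $f\le h(2D)$, so $\theta(f-h(\lambda))\ge f-h(\lambda)$. ∎

For CRSGD, the lemma gives
$$Q\ge\begin{cases}f-h(\lambda)+R\mu\lambda^2,\quad\lambda\le2D,&\text{if }a=1,\\[2pt] \min\{f,\tilde f\}-h(\lambda)+\mu\lambda^2,\quad\lambda\le\min\{r,2D\},&\text{if }a<1.\end{cases}\tag{6}$$
To see the second line, note that $aR=1+\tilde f/A\ge1$, so it follows from (i) whenever (i) applies. Otherwise $\lambda=r$. Then $aR\mu r^2=\mu r^2+\tilde f$, and it follows from (ii).

Define the *progress* at $w$ by
$$P(w)=\mu\,\mathbb E\big[\|w-u\|^2-\|w_+-u\|^2\big],$$
where the expectation is over one iteration. Telescoping gives
$$\frac1K\sum_{k<K}\mathbb EP(w_k)\le\frac{\mu D^2}K=\varepsilon_0.\tag{7}$$

**Lemma A.5 (First acceptance).** *Suppose the first accepted sample is used. Let $\bar a=\mathbb Ea$, and set $Q=0$ when $a=0$. Then $P(w)\ge c\,\mathbb EQ$ for some $c\in[1/(1+R\bar a),\,1]$. Here $\mathbb E$ is over one sample from $\mathcal D$ and its approximate loss.*

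*Proof.* The sub-probability law of the accepted sample has density $a\sum_{i=0}^{R-1}(1-\bar a)^i$ with respect to the law of one sample. Put $c=\frac1R\sum_{i=0}^{R-1}(1-\bar a)^i\le1$. Lemma A.4 and $2\gamma\mu R=1$ give $P(w)\ge c\,\mathbb EQ$. The lower bound on $c$ follows from $(1-\bar a)^R\le1/(1+R\bar a)$. ∎

**Lemma A.6.** *Let $\Delta:W\to[0,\infty)$ and $M(w)=\max\{1,\Delta(w)/\varepsilon\}$. Suppose that CRSGD satisfies, at every $w\in W$,*
$$\mathbb E\tilde f\le AM\qquad\text{and}\qquad\mathbb EQ\ge\Delta-3\varepsilon_0M.$$
*Then $\mathbb P(\Delta(\hat w)>\varepsilon)\le1/4$.*

*Proof.* If $\Delta\le\varepsilon$, Lemma A.5 gives $P(w)\ge-3\varepsilon_0$. If $\Delta>\varepsilon$, then $\mathbb EQ\ge M(\varepsilon-3\varepsilon_0)>0$. Also $R\bar a\le1+M$, so $c\ge1/(3M)$ and $P(w)\ge\varepsilon/3-\varepsilon_0$.

In both cases, $P(w)\ge\frac\varepsilon3\mathbf 1\{\Delta>\varepsilon\}-3\varepsilon_0$. By (7), the failure probability is at most $12\varepsilon_0/\varepsilon=1/4$. ∎

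## B. Proof of Theorem 5.5

Take $u=w^*$ and $\Delta=F-F^*$, and write $f^*=f(w^*,x)$. By convexity and Assumption 5.2, (5) holds with $h=f^*+\varphi_t$.

Since $F(w)\le(\bar F+\varepsilon)M$ and $A=\kappa(\bar F+\varepsilon)+\delta$, Assumption 5.3 gives
$$\mathbb E\tilde f\le AM,\qquad\mathbb E(f-\tilde f)_+\le\varepsilon_0M.\tag{8}$$
By (6), every sample satisfies
$$Q\ge f-f^*-(f-\tilde f)_+-\max_{\lambda\le\min\{r,2D\}}\big[\varphi_t(\lambda)-\mu\lambda^2\big]-\max_{\lambda\le2D}\big[\varphi_t(\lambda)-R\mu\lambda^2\big].$$
Apply Fact A.2 with parameters $(\beta,K)$ to the first maximum, and with $(\infty,RK)$ to the second. Its conditions hold by (3). Each maximum has expectation at most $\varepsilon_0$, so $\mathbb EQ\ge\Delta-3\varepsilon_0M$. Lemma A.6 completes the proof. ∎

## C. Proof of Theorem 5.6

Let $D_1=D/75$. Since $C/75>16$, Fact A.1 shows that at least one of the following holds:
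$$\textbf{Case I: }S_\beta(K,D_1)>16\varepsilon,\qquad\qquad\textbf{Case II: }S_\infty(RK,D_1)>16\varepsilon.$$
Fix one such case and a feasible $\rho$ with $\mathbb E\varphi_t(\rho(t))>16\varepsilon$.

**Step 1: Groups.** For $j\ge0$, let $\rho_j=2^{-j}D_1$ and $T_j=\{t:\rho_j/2<\rho(t)\le\rho_j\}$. Let $p_j$ be the measure of $T_j$. When $p_j>0$, let $\mathbb E_j$ denote expectation over $(t,y)$ uniform on $T_j\times[\rho_j,2\rho_j]$.

By monotonicity, $\sum_jp_j\mathbb E_j\varphi_t(y)>16\varepsilon$. Keep finitely many groups whose terms are positive and still sum to more than $16\varepsilon$. Let $\psi_t=s\varphi_t$, with $s\in(0,1)$ chosen so that
$$p_j\,\mathbb E_j\psi_t(y)=16\varepsilon\,\omega_j,\qquad\text{where }\omega_j>0\text{ and }\sum_j\omega_j=1.$$
In Case I, set
$$m_j=\min\Big\{\frac{(\beta-1)p_j}8,\ \omega_j\Big\},\qquad\pi_j=\frac{p_j}{p_j+m_j},\qquad n_j=\lceil16K\omega_j\pi_j\rceil.$$
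In Case II, set $m_j=0$ and $n_j=\lceil16RKp_j\rceil$. We claim that
$$\sum_jn_j\rho_j^2\le578\,D_1^2.\tag{9}$$
The ceilings contribute at most $\sum_j\rho_j^2\le\frac43D_1^2$.

In Case I, feasibility gives $\rho_j^2\le4\beta D_1^2/K$ and $\sum_jp_j\rho_j^2\le4D_1^2/K$. Also $\pi_j\le8/\beta+p_j/\omega_j$. Hence
$$16K\sum_j\omega_j\pi_j\rho_j^2\le16K\sum_j\Big(\frac{8\omega_j}\beta+p_j\Big)\rho_j^2\le16(32+4)D_1^2=576D_1^2.$$
In Case II, $16RK\sum_jp_j\rho_j^2\le64D_1^2$. This proves (9).

**Step 2: The problem.** Give group $j$ its own set of $n_j$ indices. Let $j(i)$ be the group of index $i$, and let $\bar n=\sum_jn_j$. Draw independent uniform unit vectors $e_1,\dots,e_{\bar n}\in\mathbb R^d$. There are three kinds of samples.

- With probability $p_j/2$, the sample is **active** in group $j$. It has a pair $(t,y)$ drawn as under $\mathbb E_j$, and an independent uniform index $i$ from group $j$. Its losses are
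$$f=\tilde f=\psi_t(z(w)),\qquad z(w)=\max\{0,\ \|w\|-D,\ y-\langle e_i,w\rangle\}.$$
Its subgradient is the right derivative $\psi_t'(z(w))$ times the gradient of the first term attaining the maximum.
- With probability $m_j/2$, it is a **decoy** in group $j$. It has a pair $(t,y)$ with the same law, and constant losses $\tilde f=\psi_t(y)$ and $f=(\bar F/B)\psi_t(y)$. There are no decoys if $B=0$.
- Otherwise it is **null**, with $f=\tilde f=0$.

These probabilities are valid because $\sum_jp_j\le1$ and $\sum_jm_j\le1$. All losses are convex and non-negative, and $\tilde f\ge f$.

The decoys contribute
$$B'=\sum_j\frac{m_j}2\cdot\frac{16\varepsilon\omega_j}{p_j}\le(\beta-1)\varepsilon=B$$
to $\mathbb E\tilde f$. If $B>0$, they contribute $\bar FB'/B\le\bar F$ to $F$, and $B'=(\kappa\bar F+\delta)B'/B\le\kappa\bar FB'/B+\delta$. So Assumption 5.3 holds with $\alpha=0$. If $\kappa=1$ and $\delta=0$, then $\tilde f=f$.

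Let $w^*=3\sum_i\rho_{j(i)}e_i$. Let $\mathcal G$ be the event that $\|w^*\|\le D$ and $\langle e_i,w^*\rangle\ge2\rho_{j(i)}$ for all $i$. As $d\to\infty$, the Gram matrix of the $e_i$ tends to the identity in probability. By (9) and $9\cdot578<75^2$, we have $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, every active loss vanishes at $w^*$. Thus $w^*$ is a minimizer and Assumption 5.1 holds. The function $z$ is 1-Lipschitz with $z(w^*)=0$, so an active sample has sharpness at most $\varphi_t$. The types of active samples have density at most $1/2$. The other samples have sharpness zero and can be assigned the remaining mass of types. So Assumption 5.2 holds as well.

**Step 3: An idealized interaction.** Fix an algorithm and run it against the following modified oracle. Initially every index is *hidden*. For an active sample with hidden index $i$, the oracle replaces $\langle e_i,w\rangle$ by $0$ in $z(w)$. If this sample is picked and $y>\|w\|-D$, the oracle returns the gradient $-\psi_t'(y)e_i$, and $i$ stops being hidden. If it is picked and $y\le\|w\|-D$, the gradient is radial and $i$ stays hidden. All other samples are handled truthfully.

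Let
$$X=\sum_j\omega_j\cdot\frac{\text{number of indices of group }j\text{ revealed in }K\text{ queries}}{n_j}.$$
We show that $\mathbb EX\le1/16$. In Case II, the expected number of active samples of group $j$ in all pools is $RKp_j/2\le n_j/32$, which suffices.

In Case I, consider one query $w$. Call a sample *ambiguous* if $y>\|w\|-D$ and it is either a decoy or an active sample with a hidden index. Both kinds show $\psi_t(y)$. Condition on the following: the past, the algorithm's randomness, which samples are ambiguous, their triples $(j,t,y)$, and the full description of all other samples. This determines the algorithm's pick.

Only an ambiguous pick can reveal an index. The samples in the pool are independent, and within a group $(t,y)$ has the same law for active samples and decoys. An ambiguous sample of group $j$ is therefore active with conditional probability at most $\pi_j$. The expected increase of $X$ in this query is at most $\max_j\pi_j\omega_j/n_j\le1/(16K)$.

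In both cases, Markov's inequality gives $\mathbb P(X\ge1/2)\le1/8$.

**Step 4: Coupling with the true interaction.** Let $\rho_{\min}$ be the smallest $\rho_j$ kept. Choose $\xi\in(0,1/4]$ so small that
$$\frac{4RK\xi D}{\rho_{\min}}\le\frac1{16}\qquad\text{and}\qquad p_j\,\mathbb E_j\psi_t(y-4\xi D)\ge8\varepsilon\omega_j\ \text{ for all }j.\tag{10}$$
The second condition can be met by monotone convergence.

Call a point $w$ *safe* if $|\langle e_i,w\rangle|\le\xi\|w\|$ for every currently hidden $i$. The modified oracle never uses a vector before revealing it. So, given the idealized history, the hidden vectors are still uniform. By Chebyshev's inequality, the $K$ queries and the output are all safe except with probability at most $(K+1)\bar n/(\xi^2d)$.

Run the true and idealized interactions with the same vectors $e_i$ and the same internal randomness. Suppose they agree so far and the current query $w$ is safe. Use the same kinds, groups, indices and types in the two pools. Use the same $y$ as well, except possibly for active samples with hidden indices, which we treat as follows.

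- If $\|w\|>4D$, use the same $y$. Since $y\le D$, we have $y+\xi\|w\|<\|w\|-D$. The radial term is the strict maximum in both interactions, so the losses and gradients agree.
- If $\|w\|\le4D$, then $|\langle e_i,w\rangle|\le4\xi D$. The threshold is uniform on an interval of length at least $\rho_{\min}$. We can therefore couple the true threshold $y$ and the idealized threshold $y'$ so that $y-\langle e_i,w\rangle=y'$, except with probability at most $4\xi D/\rho_{\min}$. When this equality holds, the losses and gradients agree.

By (10), the probability that any of these couplings fails is at most $1/16$.

**Step 5: Conclusion.** Suppose that $\mathcal G$ holds, all points are safe, the interactions agree, and $X<1/2$. Every active sample with a hidden index then has $z(\hat w)\ge y-4\xi D$. This follows from the last term of $z$ if $\|\hat w\|\le4D$, and from the radial term otherwise. By (10),
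$$F(\hat w)-F^*\ge\tfrac12\cdot8\varepsilon\,(1-X)>2\varepsilon.$$
These events hold together with probability at least
$$1-\frac18-\frac1{16}-\frac{(K+1)\bar n}{\xi^2d}-\mathbb P(\mathcal G^c).$$
This exceeds $3/4$ for all $d$ above a threshold that does not depend on the algorithm. Averaging over $(e_i)$ gives a fixed choice of vectors in $\mathcal G$ for which the algorithm fails with probability at least $3/4$. ∎

## D. Proof of Theorem 5.7

**Lower bound.** Use the construction of Appendix C with $\beta=1$. It has no decoys, and $F^*=0$. Now $\pi_j=1$, so Step 3 needs only that each query reveals at most one index, belonging to a sample in its pool. In Step 4, the gradients of all samples in the coupled pools agree, and hence so do their norms. The rest is unchanged.

**Upper bound.** Note that $S_1(K,CD)=\mathbb E\varphi_t(CD/\sqrt K)$. If $K<24$, then $F(w_0)-F^*\le\mathbb E\varphi_t(D)\le\varepsilon$, and we output $w_0$.

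Otherwise, let $r_1=\sqrt{2\varepsilon/\mu}=D\sqrt{96/K}\le2D$. By Fact A.1, $\mathbb E\varphi_t(r_1)\le\varepsilon_0$. Run CRSGD with $a=\min\{1,\gamma\|g\|/r_1\}$ and $b=2D$. Take $u$, $h$ and $\Delta$ as in Appendix B. We claim that
$$Q\ge f-f^*+aR\varepsilon-\varphi_t(r_1)-\max_{\lambda\le2D}\Big[\varphi_t(\lambda)-\frac{R\mu}2\lambda^2\Big].$$
There are three cases.

- If $a=0$, then $g=0$, so $f\le f^*$ and $Q=0$.
- If $0<a<1$, then $\lambda=r_1$ and $aR\mu\lambda^2=2aR\varepsilon$. Apply Lemma A.4(i).
- If $a=1$, then $\lambda\ge r_1$ and $R\mu\lambda^2\ge R\mu\lambda^2/2+R\varepsilon$. Apply Lemma A.4(i).

By Fact A.2, $\mathbb EQ\ge\Delta+R\bar a\varepsilon-2\varepsilon_0$. Lemma A.5 then gives
$$P(w)\ge\frac{\Delta+R\bar a\varepsilon}{1+R\bar a}-2\varepsilon_0\ge\min\{\Delta,\varepsilon\}-2\varepsilon_0.$$
By (7), the failure probability is at most $3\varepsilon_0/\varepsilon<1/4$. ∎

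## E. Proof of Theorem 5.10

Take $u$, $h$ and $\Delta$ as in Appendix B. Let $j$ be the rank of the first sample of the pool, and define its $Q$ using $a=1/(jH)$. By symmetry and Lemma A.4,
$$P(w)\ge\mu R\cdot2\gamma\,\mathbb EQ=\mathbb EQ.$$

If $j\le J$, then $aR\mu\ge R\mu/(JH)$. If $j>J$, then $aR\mu\ge\mu/(2H)+R\mu/(2jH)$, because $j\le R$. At the clipping length $r_2=\sqrt{24H}\,r$, the last term contributes $R\mu r_2^2/(2jH)=12AR/j$.

Let $Y=f$ if $j\le J$, and $Y=\min\{f,12AR/j\}$ otherwise. Lemma A.4 gives
$$Q\ge Y-f^*-\max_{\lambda\le\min\{r_2,2D\}}\Big[\varphi_t(\lambda)-\frac{\mu\lambda^2}{2H}\Big]-\max_{\lambda\le2D}\Big[\varphi_t(\lambda)-\frac{R\mu\lambda^2}{JH}\Big].$$
We have $r_2=D\sqrt{1152\beta H/K}\le40D\sqrt{\beta H/K}$. So Fact A.2 bounds the expectation of each maximum by $\varepsilon_0$.

It remains to bound $\mathbb EY$. Let $\chi=\min\{1,(F^*+\varepsilon)/F(w)\}$, with $\chi=1$ if $F(w)=0$. Then
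$$\chi\,\mathbb E\tilde f\le A,\qquad\chi F(w)=F^*+\min\{\Delta,\varepsilon\}\le\bar F+\varepsilon.$$
Condition on the first sample and suppose $\tilde f>0$. The number $N$ of other samples with value at least $\tilde f$ is binomial. By Markov's inequality, its mean is at most $AR/(\chi\tilde f)$.

We have $Y\ge\chi\min\{f,\tilde f\}$ unless $j>\max\{J,12AR/(\chi\tilde f)\}$. In that event,
$$N\ge j-1\ge\max\{J,\,j/2\}\ge\max\{J,\,6\,\mathbb EN\},$$
which has probability at most $2^{-J}$ by Fact A.3. When $\tilde f=0$, the bound on $Y$ is trivial. Therefore $\mathbb EY\ge(1-2^{-J})(1-\alpha)\chi F(w)$.

Both $2^{-J}$ and $\alpha$ are at most $\varepsilon_0/(\bar F+\varepsilon)$. It follows that $P(w)\ge\min\{\Delta,\varepsilon\}-4\varepsilon_0$. By (7), the failure probability is at most $5/48$. ∎

## F. Proofs of Corollaries 5.11 and 5.12

Every problem in either class has a profile $\varphi_t(\lambda)=G_t\lambda$ obeying the moment bounds. Conversely, for such a profile the losses in Appendix C are $G_t$-Lipschitz, so the hard problem lies in the class. It is thus enough to maximize $S_\beta(n,D)$ over admissible $G_t$, for $n\ge1$.

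*Corollary 5.11.* The pointwise bound on $\rho$ and the Cauchy–Schwarz inequality give
$$S_\beta(n,D)\le D\min\big\{G_1,\ G_1\sqrt{\beta/n},\ G_2/\sqrt n\big\}.$$
Equality holds when $G_t=G_2^2/G_1$ on a set of measure $G_1^2/G_2^2$ and $G_t=0$ elsewhere, by taking $\rho$ constant on that set and zero elsewhere. The first entry of the minimum plays no role when $\varepsilon<G_1D/C$. Solving for $K$ in Theorems 5.5 and 5.6 gives the claim. ∎

*Corollary 5.12.* Write $\rho=D\sqrt{z/n}$, so that $\mathbb Ez\le1$ and $z\le\bar z:=\min\{\beta,n\}$. Let $q'=q/(q-1)\ge2$. Hölder's inequality gives
$$\mathbb E[G_t\sqrt z]\le G\,(\mathbb Ez^{q'/2})^{1/q'}\le G\,\bar z^{\,1/q-1/2}.$$
Equality holds when $G_t=G\bar z^{1/q}$ and $z=\bar z$ on a set of measure $1/\bar z$, and both vanish elsewhere. The maximum of $S_\beta(n,D)$ is therefore
$$GD\min\big\{\beta^{1/q-1/2}n^{-1/2},\ n^{-(q-1)/q}\big\}.$$
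Solving for $K$ in Theorems 5.5–5.7 gives the claim. ∎

## G. Proof of Theorem 5.13

Take $u=w^*$ and $\Delta=F-F^*$. Convexity and the definition of $Q$ give
$$Q\ge\theta(f-f^*)-\frac{\gamma\|g\|^2}{2a}.$$
We claim that $(1-\theta)(f-f^*)\le\gamma\|g\|^2/a$. This is clear if $\theta=1$. If the step is clipped at $2D$, then $\gamma\|g\|^2/a\ge2D\|g\|\ge f-f^*$. Otherwise it is clipped at $r$ with $a<1$, and
$$\frac{\gamma\|g\|^2}a\ge\frac{ar^2}\gamma=2(A+\tilde f)\ge f,$$
because $\alpha=0$ implies $\tilde f\ge f$ almost surely. Hence $Q\ge f-f^*-3\gamma\|g\|^2/(2a)$.

A non-negative $L_x$-smooth function satisfies $\|g\|^2\le2L_xf$. Also $f/a\le f+RA$, again because $\tilde f\ge f$. Therefore
$$\mathbb EQ\ge\Delta-3\gamma\big(LF(w)+RA\bar L\big)\ge\Delta-\frac{3M}{2\mu}\Big(\frac{(\bar F+\varepsilon)L}R+A\bar L\Big)\ge\Delta-3\varepsilon_0M.$$
The last step uses the bound on $K$. The first inequality in (8) still holds, so Lemma A.6 applies. ∎

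## H. Proof of Theorem 6.2

Let $\ell$ be the cross-entropy of a given sample as a function of the logits. It is convex, and
$$\|\nabla\ell\|_1=2(1-e^{-\ell})\le2\min\{\ell,\sqrt\ell\}.$$
So $\log\ell$ is 2-Lipschitz and $\sqrt\ell$ is 1-Lipschitz with respect to $\|\cdot\|_\infty$. The first of these facts also justifies the example that follows the theorem.

By convexity of $\ell$ and Assumption 6.1,
$$f+\langle g,v-w\rangle\le\ell\big(Z(w)+Z'(w)(v-w)\big)=\ell\big(Z(u)+\zeta+Z'(w)(v-u)\big),$$
where $\|\zeta\|_\infty\le\tau$. Writing $f_u=f(u,x)$, we see that (5) holds with
$$h(\lambda)=\min\big\{e^{2\tau+2G\lambda}f_u,\ \ 2e^{2\tau}f_u+2G^2\lambda^2\big\}.$$
The bound on $K$ gives $r\le1/(2G)$ and $R\mu\ge2G^2$. In (6), use the first entry of $h$ when $a<1$ and the second when $a=1$. In both cases,
$$Q\ge\min\{f,\tilde f\}-e^{2\tau+1}f_u.$$
Now take $\Delta=F$. We have $\alpha F\le\varepsilon_0M$ and $e^{2\tau+1}F(u)\le e\varepsilon/66\le2\varepsilon_0$. Hence $\mathbb EQ\ge\Delta-3\varepsilon_0M$. Also $\mathbb E\tilde f\le\kappa F\le AM$, since $A=\kappa\varepsilon$. Lemma A.6 completes the proof. ∎
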